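\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\muL}{\mu\mathcal{L}}
\newcommand{\muLz}{\mu\mathcal{L}_0}
\newcommand{\nuLz}{\nu\mathcal{L}_0}
\newcommand{\Ver}{\mathrm{Ver}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\ext}[1]{\lVert #1\rVert}
\newcommand{\push}{\mathit{push}}
\newcommand{\pop}{\mathit{pop}}
\newcommand{\Halt}{\mathit{Halt}}
\newcommand{\false}{\mathit{false}}

\begin{document}

\title{Finitely Abstractable Action Theories:\\ The Limit of Decidable $\mu$-Calculus Verification\\ under Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we determine which situation calculus action theories keep $\mu$-calculus verification decidable under parallel composition. Take any basic action theory, bounded or not, with complete or incomplete information. We show that verification of the first-order $\mu$-calculus over four independent copies of the theory is decidable if and only if the theory has computable finite bisimilar abstractions, one for each finite set of observed formulas and each depth of quantification across situations. Such theories form the largest class that is closed under composition and whose members have decidable verification. Decidability over two copies already forces every fixpoint to converge in finitely many steps on the executable situations. If actions delete boundedly many facts and a situation of fixed size can always be reached again, then verification over two copies is decidable exactly when the theory is bounded. The main characterization holds for arbitrary transition systems. In particular, a rooted system with finitely many labels is bisimilar to a finite one if and only if modal $\mu$-calculus model checking is decidable on its fourth asynchronous power.
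\end{abstract}

\section{Introduction}

The situation calculus \cite{MH69,Reiter01} describes the states of a dynamic world by first-order structures, and the effects of actions by first-order axioms. Questions about one given sequence of actions can be answered by regression. Temporal questions, which concern all executions at once, are undecidable in general.

Two approaches to such questions have been pursued. The first iterates regression until a fixpoint is reached \cite{CL08,DLPe10}. It applies to every theory but need not terminate. The second restricts the theory so that a finite transition system can stand in for it. A leading example is due to De Giacomo, Lesp\'erance and Patrizi \cite{DLP12,DLP16}, who construct such finite abstractions for \emph{bounded} theories, in which every situation contains a bounded number of facts. Their result was later extended to the full first-order $\mu$-calculus \cite{CDMP18}, and other restrictions that yield convergence or finite abstractions have been found \cite{CLLZ14,ZC16}. All of these are sufficient conditions. They leave open whether there are robustly decidable classes on which both approaches fail.

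In this paper, we show that there are none, if robustness is taken to include closure under \emph{parallel composition}, that is, under placing two theories side by side with no shared objects, fluents or actions.

Why ask for this closure? A method that can verify one warehouse should not break down when a second, unrelated warehouse is added to the model. Some such requirement is also unavoidable, since a single counter has decidable verification and no finite abstraction.

Our main result (Theorem~\ref{th:main}) holds for every basic action theory $\D$:
\begin{quote}
\emph{Verification of the first-order $\mu$-calculus over four copies of $\D$ is decidable if and only if $\D$ has computable finite abstractions.}
\end{quote}
Here the theory is fixed, the formula is the input, and modalities are indexed by action types. The same equivalence holds for the logic without quantification across situations, with the corresponding abstractions. For that logic, decidability of formulas with only greatest fixpoints already yields the abstractions.

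Two further results need only two copies. First, if verification over two copies of $\D$ is decidable, then iterated regression, with convergence tested on the executable situations, terminates on every formula over $\D$ (Theorem~\ref{th:regression}). Second, suppose that actions delete boundedly many facts and that a situation of fixed size can always be reached again. Then verification over two copies is decidable if and only if $\D$ is bounded (Theorem~\ref{th:necessary}). For these theories, the sufficient condition of \cite{DLP16} is therefore also necessary.

Undecidability proofs in this area usually design a theory that simulates a machine. Here the theory is given and nothing is known about its structure, so the formula must do all the work. The idea is to use as a number the \emph{stage} at which a situation enters a fixpoint. Actions may change this number unpredictably, and a situation can be neither copied nor restored. We show that two such numbers nonetheless suffice to run a counter machine backwards. Four copies arise because bisimilarity is itself a fixpoint over two copies.

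The argument uses only the transition system semantics. It therefore applies equally to agent programs, to data-aware processes \cite{BCDDM13,BLP14}, and to ordinary labelled transition systems (Corollary~\ref{cor:lts}).

We proceed as follows. Section~\ref{sec:prelim} recalls the situation calculus and the logics. Section~\ref{sec:abs} defines composition and abstractability, and Section~\ref{sec:obtaining} gives ways of obtaining abstractable theories. Sections~\ref{sec:two} and~\ref{sec:four} treat two and four copies. Section~\ref{sec:complexity} relates the number of fixpoint iterations to the cost of verification, and Section~\ref{sec:bounded} returns to boundedness. Section~\ref{sec:related} discusses related work and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Action Theories and Transition Systems}

We use \emph{basic action theories} \cite{Reiter01} with the conventions of \cite{DLP16}. There are finitely many relational fluents and action types, and the object domain is infinite. A theory $\D$ consists of a possibly incomplete first-order (FO) description $\D_0$ of the initial situation, a precondition axiom for each action type, a successor state axiom for each fluent, and the usual unique name, action closure and foundational axioms. Formulas use only the finitely many constants that occur in the first three groups. All theories are assumed to be consistent.

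Once situation and action terms are suppressed \cite{DLP16}, an action type $A$ is described by FO formulas $\phi_A(\vec y)$ and $\phi_{F,A}(\vec x,\vec y)$. The first says when $A(\vec y)$ is executable. The second defines the extension of fluent $F$ after $A(\vec y)$. The FO sentence $\mathit{Bounded}_b$ says that every fluent contains fewer than $b$ tuples. The theory is \emph{bounded} if, for some $b$, this sentence holds in every executable situation of every model.

A \emph{transition system} (TS) over a finite signature of fluents, constants and action types is a tuple $T=\langle\Delta,Q,q_0,(\to_A)_A,\I\rangle$. Here $\Delta$ is a nonempty set of objects, $Q$ is a set of states, and ${\to_A}\subseteq Q\times Q$ for each action type $A$. Each $\I(q)$ is an FO interpretation over $\Delta$, and constants are interpreted alike in all states. We require every state to be reachable from the initial state $q_0$.

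A \emph{system} $\Sy$ is a nonempty class of TSs over one signature. A model of $\D$ induces a TS whose states are its executable situations. We identify $\D$ with the system of all these TSs.

\subsection{Dynamic Properties}

The first-order $\mu$-calculus $\muL$ (cf.\ \cite{DLP16,CDMP18}) is given by
\[
\Phi ::= \varphi \mid \neg\Phi \mid \Phi\wedge\Phi \mid \exists x.\Phi \mid \dia{A}\Phi \mid Z \mid \mu Z.\Phi ,
\]
where $\varphi$ is an FO formula and $Z$ is a $0$-ary predicate variable. In $\mu Z.\Phi$, the formula $\Phi$ must be \emph{positive} in $Z$: every free occurrence of $Z$ is under an even number of negations. Let $v$ map individual variables to $\Delta$, and let $V$ map predicate variables to subsets of $Q$. The extension $\ext{\Phi}_{v,V}\subseteq Q$ is defined by the Boolean clauses and
\[
\begin{array}{lcl}
\ext{\varphi}_{v,V} &=& \{q\mid \I(q),v\models\varphi\},\\
\ext{\exists x.\Phi}_{v,V} &=& \bigcup_{d\in\Delta}\ext{\Phi}_{v[x/d],V},\\
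\ext{\dia{A}\Phi}_{v,V} &=& \{q\mid q\to_A q' \text{ for some } q'\in\ext{\Phi}_{v,V}\},\\
\ext{Z}_{v,V} &=& V(Z),\\
\ext{\mu Z.\Phi}_{v,V} &=& \bigcap\{E\subseteq Q\mid \ext{\Phi}_{v,V[Z/E]}\subseteq E\}.
\end{array}
\]
Thus the free individual variables of a fixpoint act as parameters. We use the duals $\forall$, $[A]$ and $\nu$, and write $\dia{-}\Phi$ for $\bigvee_A\dia{A}\Phi$, $EF\,\Phi$ for $\mu Z.\Phi\vee\dia{-}Z$, and $AG\,\Phi$ for $\neg EF\neg\Phi$. Substitution always avoids capture. Each component of the least solution of a finite positive system of equations can be written with nested $\mu$'s, by Beki\'c's principle \cite{AN01}.

A formula is \emph{fixpoint-free} if it has no $\mu$ or $\nu$. The logic $\muLz$ has no quantification across situations: the clause $\exists x.\Phi$ is dropped and every $\varphi$ is a sentence. Its \emph{safety fragment} $\nuLz$ consists of the formulas whose negation normal form has only greatest fixpoints. The logic of \cite{DLP12} is $\muLz$, and the logic $\muL_p$ of \cite{DLP16} lies between $\muLz$ and $\muL$.\footnote{Those papers have only the modality $\dia{-}$. As observed in \cite{DLP16}, the last action can be recorded in fluents. With a $0$-ary fluent $\mathit{Last}_A$ for each action type, $\dia{A}\Phi$ becomes $\dia{-}(\mathit{Last}_A\wedge\Phi)$. Our lower bounds thus carry over when these fluents are added to the composed theory.}

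For closed $\Phi$, we write $T\models\Phi$ if $q_0\in\ext{\Phi}$, and $\Sy\models\Phi$ if this holds for all $T\in\Sy$. The \emph{verification problem} $\Ver(\Sy,L)$ asks, given a closed formula $\Phi$ of the logic $L$, whether $\Sy\models\Phi$. Two formulas are \emph{equivalent on $\Sy$} if they have the same extension in every $T\in\Sy$ under every valuation.

\section{Composition and Abstraction}\label{sec:abs}

\subsection{Composing Action Theories}

The \emph{composition} $T_1\parallel T_2$ is the asynchronous product of the two TSs. Its signature consists of disjoint copies of the two signatures and unary fluents $O_1,O_2$. Its domain is the disjoint union of $\Delta_1$ and $\Delta_2$, with $O_i$ denoting $\Delta_i$. Its states are the pairs in $Q_1\times Q_2$, starting from the pair of initial states. At $(q_1,q_2)$, the symbols of $T_i$ are interpreted as in $\I_i(q_i)$. The copy $A^{(i)}$ of an action type of $T_i$ moves coordinate $i$ along $\to_A$ and leaves the other coordinate unchanged. We put
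\[
\Sy_1\parallel\Sy_2=\{T_1\parallel T_2\mid T_i\in\Sy_i\},\qquad
\Sy^2=\Sy\parallel\Sy,\qquad \Sy^4=\Sy^2\parallel\Sy^2 .
\]

The composition of two basic action theories can again be written as a basic action theory. Rename the theories apart, and add unchanging fluents $O_1,O_2$ that partition the objects. Relativize the axioms of the $i$-th theory to $O_i$, and confine to $O_i$ its constants, its fluents and the arguments of its executable actions. Let its actions leave the other theory's fluents unchanged. The induced TSs are the tree unfoldings of the products above, and unfolding preserves the truth of formulas.

For a formula $\Phi$ over $T_i$, let $\Phi^{(i)}$ be its copy over $T_1\parallel T_2$, with all quantifiers relativized to $O_i$. For $X\subseteq Q_1\times Q_2$ and a state $q$ of one component, the \emph{section} of $X$ at $q$ is the set of states of the other component that are paired with $q$ in $X$.

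\begin{lemma}\label{lem:product}
\begin{enumerate}
\item[(a)] Assign objects of $\Delta_i$ to the free individual variables of $\Phi$, and fix a state $q$ of the other component. The section of $\ext{\Phi^{(i)}}$ at $q$ is the extension of $\Phi$ in $T_i$, with each predicate variable interpreted by its section at $q$.
\item[(b)] Let $\chi(\vec x,\vec y)$ be a fixpoint-free formula over the composed signature, without predicate variables. One can compute finitely many pairs of fixpoint-free formulas $\alpha_l(\vec x),\beta_l(\vec y)$ such that, in every $T_1\parallel T_2$, with $\vec x$ ranging over $\Delta_1$ and $\vec y$ over $\Delta_2$,
\[\textstyle \chi\ \equiv\ \bigvee_l\ \alpha_l^{(1)}(\vec x)\wedge\beta_l^{(2)}(\vec y).\]
If $\chi$ is FO, or is in $\muLz$, then so are all $\alpha_l$ and $\beta_l$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is an induction on $\Phi$. For a fixpoint, the approximants on the two sides correspond at every ordinal.

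Part (b) is the Feferman--Vaught argument \cite{FV59}. An atom either concerns one component only or has a constant truth value. Boolean connectives are handled by disjunctive normal form. A quantifier $\exists z$ splits into the cases $z\in\Delta_1$ and $z\in\Delta_2$. In each case it distributes over the disjunction and attaches to one conjunct. A modality $\dia{A^{(i)}}$ does the same. \qed
\end{proof}

In particular, $\Sy_1\models\Phi$ if and only if $\Sy_1\parallel\Sy_2\models\Phi^{(1)}$. Decidability for a composition therefore passes to its components.

\subsection{Finite Abstractions}

An abstraction has to account for the FO formulas that we observe and for the objects that we track across situations. An \emph{observation level} is a pair $(m,\Theta)$, where $m\geq0$ and $\Theta$ is a finite set of FO formulas with free variables among $x_1,\ldots,x_m$. Let $\Theta_k$ consist of those formulas of $\Theta$ whose free variables are among $x_1,\ldots,x_k$.

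The \emph{pebble graph} $K_{m,\Theta}(T)$ has nodes $(q,\vec d)$ with $q\in Q$ and $\vec d\in\Delta^k$, where $0\le k\le m$. We call $k$ the \emph{height} of the node. Its label consists of $k$ and the set of formulas in $\Theta_k$ that $\vec d$ satisfies in $\I(q)$. There are three kinds of edges:
\begin{itemize}
\item an $A$-edge from $(q,\vec d)$ to $(q',\vec d)$ whenever $q\to_A q'$;
\item a $\push$-edge from $(q,\vec d)$ to $(q,\vec d e)$ for every $e\in\Delta$, if $k<m$;
\item a $\pop$-edge from each node $(q,\vec d e)$ to $(q,\vec d)$.
\end{itemize}
The initial node is $(q_0,\varepsilon)$. For $m=0$, this graph is just $T$ labelled by the sentences in $\Theta$. We write $\sim$ for ordinary bisimilarity between nodes of graphs with labelled nodes and edges.

\begin{definition}
A \emph{finite $(m,\Theta)$-abstraction} of $\Sy$ is a finite labelled graph with a set of initial nodes which, up to $\sim$, are exactly the initial nodes of the graphs $K_{m,\Theta}(T)$ for $T\in\Sy$. The system is \emph{$\muL$-abstractable} if some algorithm computes such an abstraction from every $(m,\Theta)$. It is \emph{$\muLz$-abstractable} if some algorithm does so for all levels with $m=0$.
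\end{definition}

\begin{lemma}\label{lem:translate}
From a closed formula $\Phi\in\muL$ one can compute a level $(m,\Theta)$ and a propositional $\mu$-calculus formula $\hat\Phi$ such that, for every $T$, we have $T\models\Phi$ if and only if $\hat\Phi$ holds at the initial node of $K_{m,\Theta}(T)$. If $\Phi\in\muLz$, then $m=0$.
\end{lemma}
\begin{proof}
Treat the FO components of $\Phi$ as atoms. The \emph{depth} of a subformula is the number of quantifiers above it. Rename variables so that a quantifier at depth $k$ binds $x_{k+1}$ and no predicate variable is bound twice. Let $m$ be the maximal depth and $\Theta$ the set of FO components. Let $j_Z$ be the depth at which $Z$ is bound. To obtain $\hat\Phi$, replace each existential quantifier by $\dia{\push}$, and each occurrence of $Z$ at depth $k$ by $\dia{\pop}^{k-j_Z}Z$.

Consider a subformula $\Psi$ at depth $k$, a tuple $\vec d\in\Delta^k$, and a valuation $U$ of the predicate variables in the pebble graph. Put $V(Z)=\{q\mid (q,d_1\ldots d_{j_Z})\in U(Z)\}$ for $Z$ free in $\Psi$. Then
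\[
\{q\mid (q,\vec d)\in\ext{\hat\Psi}_U\}=\ext{\Psi}_{\vec x/\vec d,\,V},
\]
by induction on $\Psi$. For a fixpoint, this equation holds between the approximants at every ordinal. The other cases follow from the definitions. \qed
\end{proof}

\begin{theorem}\label{th:decidable}
Let $L$ be $\muLz$ or $\muL$. If $\Sy$ is $L$-abstractable, then $\Ver(\Sy,L)$ is decidable.
\end{theorem}
\begin{proof}
The propositional $\mu$-calculus is invariant under bisimulation. So it suffices to check $\hat\Phi$ at every initial node of a finite $(m,\Theta)$-abstraction. \qed
\end{proof}

\section{Obtaining Abstractable Action Theories}\label{sec:obtaining}

We first show that abstractability survives composition.

\begin{theorem}\label{th:closure}
Let $L$ be $\muLz$ or $\muL$. If $\Sy_1$ and $\Sy_2$ are $L$-abstractable, then so is $\Sy_1\parallel\Sy_2$.
\end{theorem}
\begin{proof}
Fix $(m,\Theta)$. A word $\tau\in\{1,2\}^k$ with $k\le m$ distributes $x_1,\ldots,x_k$ over the two components. For each such $\tau$ and each $\theta\in\Theta_k$, apply Lemma~\ref{lem:product}(b) and renumber the variables on each side consecutively. Collect the resulting formulas into sets $\Theta^1$ and $\Theta^2$.

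A node of $K_{m,\Theta}(T_1\parallel T_2)$ amounts to a triple $(u_1,u_2,\tau)$, where $u_i$ is a node of $K_{m,\Theta^i}(T_i)$ whose height is the number of $i$'s in $\tau$. Its label can be computed from $\tau$ and the labels of $u_1$ and $u_2$. An $A^{(i)}$-edge follows an $A$-edge from $u_i$. A $\push$-edge, available when $|\tau|<m$, follows a $\push$-edge from some $u_i$ and appends $i$ to $\tau$. A $\pop$-edge removes the last letter $i$ of $\tau$ and follows a $\pop$-edge from $u_i$.

Apply the same rules to finite $(m,\Theta^i)$-abstractions of the $\Sy_i$, starting from the triples $(g_1,g_2,\varepsilon)$ with $g_1,g_2$ initial. The result is finite. Relating triples that have the same $\tau$ and bisimilar components gives the required bisimulation. \qed
\end{proof}

The next result recasts the abstraction theorems of \cite{DLP16,CDMP18} in our terms.

\begin{theorem}\label{th:bounded}
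Every bounded action theory is $\muL$-abstractable.
\end{theorem}
\begin{proof}
Given a node $(q,\vec d)$, restrict $\I(q)$ to the objects that occur in a fluent, are named by a constant, or occur in $\vec d$. The \emph{core} of the node is the isomorphism type of this structure with $\vec d$ distinguished. For fixed $m$ there are finitely many cores.

The remaining objects are infinitely many and interchangeable. So an FO formula with $r$ variables can be evaluated on the core extended by $r$ such objects. Hence the core effectively determines the label of the node and the cores of its $\push$- and $\pop$-successors.

For an action type $A$ there are, up to symmetry, finitely many choices of arguments, and for each we can evaluate $\phi_A$ and $\phi_{F,A}$. After an executable action, no fluent contains an object outside the core and the arguments, since by symmetry it would then be infinite. Thus the cores of the $A$-successors are effectively determined too.

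The reachable cores therefore form a finite abstraction. The initial cores form one finite set, independent of $(m,\Theta)$, which can be built into the algorithm. \qed
\end{proof}

Abstractable theories need not be bounded, as the following variants of the camera domain of \cite{DLP16} show.

\begin{example}\label{ex:camera}
There is one fluent $\mathit{Stored}(p)$, initially empty. The action $\mathit{take}(p)$ is always executable and adds $p$. Call this theory $\D_{\mathit{keep}}$. The theory $\D_{\mathit{wipe}}$ also has an action $\mathit{wipe}$, always executable, that empties the fluent. The theory $\D_{\mathit{del}}$ instead has an action $\mathit{delete}(p)$, executable when $p$ is stored, that removes $p$. None of the three is bounded.

Fix $(m,\Theta)$, let $r$ bound the quantifier ranks in $\Theta$, and put $N=m+r+1$. The \emph{profile} of a node $(q,\vec d)$ records its height, which entries of $\vec d$ are equal, and which are stored. Let $n$ be the number of stored photos. The profile and $\min(n,N)$ determine the label of the node. They also determine, for each kind of edge, the possible new profiles together with the effect on $n$.

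In $\D_{\mathit{keep}}$ and $\D_{\mathit{wipe}}$, the number $n$ never decreases except by being reset to $0$. So the pairs consisting of a profile and $\min(n,N)$ form a finite abstraction, and both theories are $\muL$-abstractable.

In $\D_{\mathit{del}}$, the pebble graph is effectively bisimilar to the configuration graph of a one-counter automaton. Propositional $\mu$-calculus model checking is decidable on such graphs, as on all pushdown graphs \cite{Wal01}. By Lemma~\ref{lem:translate}, $\Ver(\D_{\mathit{del}},\muL)$ is decidable. We shall see that $\D_{\mathit{del}}$ is nevertheless not abstractable.
\end{example}

\section{Verification over Two Copies}\label{sec:two}

A \emph{body} is a formula $\Psi$ that is positive in $Z$ and has no other free predicate variable. An \emph{instance} of $\Psi$ in $\Sy$ consists of a TS $T\in\Sy$ and values for the free individual variables of $\Psi$. It determines a monotone operator $\Gamma$ on subsets of $Q$, which maps $E$ to the extension of $\Psi$ with $Z$ interpreted as $E$.

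We say that $\Psi$ \emph{converges on $\Sy$ in $n$ steps} if $\Gamma^n(\emptyset)=\Gamma^{n+1}(\emptyset)$ in every instance. If there is no such $n$, then $\Psi$ \emph{diverges} on $\Sy$. The key result is that any two divergent bodies, however they arise, cause undecidability.

\begin{theorem}\label{th:diverge}
Suppose that $\Psi_1$ diverges on $\Sy_1$ and $\Psi_2$ diverges on $\Sy_2$. Then $\Ver(\Sy_1\parallel\Sy_2,\muL)$ is undecidable. If both bodies are in $\muLz$, then $\Ver(\Sy_1\parallel\Sy_2,\muLz)$ is undecidable. If they are moreover fixpoint-free, then $\Ver(\Sy_1\parallel\Sy_2,\nuLz)$ is undecidable.
\end{theorem}

The proof has three steps. We assign ranks to states and show that all smaller ranks remain reachable (Section~\ref{sec:ranks}). We then define linear relations between the ranks of the two components (Section~\ref{sec:lines}). Finally, we use these relations to trace a computation back to its start (Section~\ref{sec:machine}).

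\subsection{Ranks}\label{sec:ranks}

Fix an instance of a body. The \emph{rank} $\rho(q)$ is the least $n\in\mathbb N$ with $q\in\Gamma^{n+1}(\emptyset)$. It is $\infty$ if there is no such $n$, even when $q$ enters the fixpoint at a transfinite stage. A body diverges exactly when, for every $n$, some instance has a state of rank $n$.

Let $\bar\Gamma(E)=Q\setminus\Gamma(Q\setminus E)$ be the dual operator, which is also monotone. Since $\Gamma^n(\emptyset)=\{\rho<n\}$, for all $n\in\mathbb N$ we have
\begin{equation}\label{eq:shift}
\Gamma(\{\rho<n\})=\{\rho<n+1\},\qquad
\bar\Gamma(\{\rho\ge n\})=\{\rho\ge n+1\}.
\end{equation}

\begin{lemma}\label{lem:descent}
If $n\le\rho(q)<\infty$, then a state of rank exactly $n$ is reachable from $q$ in zero or more steps.
\end{lemma}
\begin{proof}
Let $R$ be the set of states reachable from $q$. It is closed under transitions. By induction on formulas, and on approximants for fixpoints, valuations of the predicate variables that agree on $R$ give extensions that agree on $R$. So $\Gamma(E)\cap R$ depends only on $E\cap R$.

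Suppose that no state in $R$ has rank $n$. Then $\Gamma^n(\emptyset)$ and $\Gamma^{n+1}(\emptyset)$ agree on $R$, and hence so do all later finite stages. As $q$ belongs to some finite stage, it belongs to $\Gamma^n(\emptyset)$. This contradicts $\rho(q)\ge n$. \qed
\end{proof}

\subsection{Comparing Ranks}\label{sec:lines}

Rename the free individual variables of $\Psi_1$ and $\Psi_2$ apart. Fix an instance of each $\Psi_i$, with TS $T_i$, operator $\Gamma_i$ and rank $\rho_i$. We evaluate formulas in $T_1\parallel T_2$ under the chosen parameter values. The formulas that we construct do not depend on the instances.

For a formula $\Phi$ over the composition, define
\[
\Gamma_i\Phi=\Psi_i^{(i)}[Z/\Phi],\qquad \bar\Gamma_i\Phi=\neg\Gamma_i\neg\Phi .
\]
Both are positive in $\Phi$. By Lemma~\ref{lem:product}(a), they apply the operators $\Gamma_i$ and $\bar\Gamma_i$ along coordinate $i$, separately to each section of $\ext{\Phi}$. In particular, $\Gamma_i^n\false$ expresses $\rho_i<n$. So for each constant $n$ we have formulas $[\rho_i\le n]$, $[\rho_i\ge n]$ and $[\rho_i=n]$ with the evident meaning.

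\begin{lemma}\label{lem:lines}
From integers $a_1,a_2\ge1$ and $c_1,c_2\ge0$ one can compute a formula with the following property. At every pair of states of which at least one has finite rank, the formula holds if and only if
\[
\rho_1=c_1+a_1k\ \text{ and }\ \rho_2=c_2+a_2k\quad\text{for some }k\in\mathbb N .
\]
\end{lemma}
\begin{proof}
For $\{i,j\}=\{1,2\}$, let
\[
\Lambda_{ij}=\mu Y.\ \big([\rho_i\le c_i]\wedge[\rho_j\ge c_j]\big)\ \vee\
\big([\rho_j\ge c_j+a_j]\wedge\Gamma_i^{a_i}\bar\Gamma_j^{a_j}Y\big).
\]
Let $R_k$ be the set of pairs with $\rho_i\le c_i+a_ik$ and $\rho_j\ge c_j+a_jk$. Let $W=\bigcup_kR_k\cup\{\rho_j=\infty\}$. We claim that
\begin{equation}\label{eq:sandwich}
\textstyle\bigcup_k R_k\ \subseteq\ \ext{\Lambda_{ij}}\ \subseteq\ W .
\end{equation}

For the left inclusion, the first disjunct gives $R_0$. Suppose that $Y$ contains $R_k$. By (\ref{eq:shift}) and monotonicity, $\bar\Gamma_j^{a_j}Y$ contains all pairs with $\rho_i\le c_i+a_ik$ and $\rho_j\ge c_j+a_j(k+1)$. Applying $\Gamma_i^{a_i}$ gives a superset of $R_{k+1}$. So the second disjunct holds on $R_{k+1}$.

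For the right inclusion, interpret $Y$ as $W$. It suffices to show that both disjuncts then define subsets of $W$. This is clear for the first. Let the second hold at a pair with coordinates $q_i$ and $q_j$. We may assume that $\rho_j(q_j)$ is finite. Put
\[
k=\lfloor(\rho_j(q_j)-c_j)/a_j\rfloor ,
\]
which is at least $1$ because of the conjunct $[\rho_j\ge c_j+a_j]$.

Take any $p\in Q_i$ with $\rho_i(p)>c_i+a_i(k-1)$, possibly of rank $\infty$. The section of $W$ at $p$ is contained in $\{\rho_j\ge c_j+a_jk\}$. Its image under $\bar\Gamma_j^{a_j}$ is therefore contained in $\{\rho_j\ge c_j+a_j(k+1)\}$, which does not contain $q_j$. It follows that the section of $\bar\Gamma_j^{a_j}W$ at $q_j$ is contained in $\{\rho_i\le c_i+a_i(k-1)\}$. Since $q_i$ lies in the image of that section under $\Gamma_i^{a_i}$, we get $\rho_i(q_i)\le c_i+a_ik$. So the pair is in $R_k$, which proves (\ref{eq:sandwich}).

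The required formula is $\Lambda_{12}\wedge\Lambda_{21}$. If the two equations hold, it is true by the left inclusion. Conversely, suppose that it is true and that $\rho_j$ is finite. From $\Lambda_{ij}$ we obtain $k$ with $\rho_i\le c_i+a_ik$ and $\rho_j\ge c_j+a_jk$. In particular $\rho_i$ is finite, so from $\Lambda_{ji}$ we obtain $k'$ with $\rho_j\le c_j+a_jk'$ and $\rho_i\ge c_i+a_ik'$. Hence $k\le k'\le k$, and both equations hold. \qed
\end{proof}

\subsection{Running a Counter Machine Backwards}\label{sec:machine}

A \emph{two-counter machine} $M$ has finitely many locations, including an initial location $\ell_0$ and a halting location $\ell_H$. At each location other than $\ell_H$ it acts on one counter, and has either one \emph{increment} transition or two transitions, \emph{zero} and \emph{decrement}. The latter two are taken when the counter is zero and positive, respectively. It is undecidable whether $M$ halts when started with both counters at zero \cite{Minsky67}.

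Suppose that at time $t$ the run is at location $\ell_t$ with counter values $u_t$ and $w_t$. We use Minsky's prime power coding, with an extra prime for time:
\[
n_t=2^{u_t}\,3^{w_t}\,5^t .
\]
Then $n_0=1$ and $n_t<n_{t+1}\le15\,n_t$. Let $e$ be a transition that acts on the counter with prime $p\in\{2,3\}$. Define, with $k$ ranging over $\mathbb N$,
\[
P_e=\begin{cases}
\{(k,\,5pk)\} & \text{if $e$ is an increment,}\\
\{(pk,\,5k)\} & \text{if $e$ is a decrement,}\\
\{(pk+r,\ 5pk+5r)\mid 0<r<p\} & \text{if $e$ is a zero transition.}
\end{cases}
\]
These sets have the following property.
\begin{itemize}
\item[$(*)$] If $e$ leaves $\ell_t$, then $(n_t,n)\in P_e$ if and only if $M$ takes $e$ at time $t$ and $n=n_{t+1}$.
\end{itemize}

Let $\{i,j\}=\{1,2\}$. By Lemma~\ref{lem:lines}, with a disjunction over $r$ in the third case, there is a formula $\mathit{Step}^i_e$ that expresses $(\rho_j,\rho_i)\in P_e$ wherever one of the two ranks is finite. Write $EF_j$ for $EF$ restricted to the action types of component $j$. Consider the equations
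\begin{equation}\label{eq:machine}
X^i_\ell\ =\ \mathit{Init}^i_\ell\ \vee\bigvee_{e:\,\ell'\to\ell}EF_j\big(\mathit{Step}^i_e\wedge X^j_{\ell'}\big),
\end{equation}
one for each $i\in\{1,2\}$ and each location $\ell$. Here $\mathit{Init}^i_\ell$ is $[\rho_i=1]$ if $\ell=\ell_0$, and $\false$ otherwise.

Informally, component $i$ holds the code of a configuration while component $j$ descends to the code of the previous one. The two then exchange roles. Codes decrease as we go back in time, so neither rank ever needs to be raised.

From now on, $X^i_\ell$ denotes a formula for the least solution of (\ref{eq:machine}). Let $\Halt_M$ be the closed formula obtained from $EF\,X^1_{\ell_H}$ by quantifying the parameters of each $\Psi_i$ existentially over $O_i$.

\begin{lemma}\label{lem:halt}
\begin{enumerate}
\item[(a)] If some member of $\Sy_1\parallel\Sy_2$ satisfies $\Halt_M$, then $M$ halts.
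\item[(b)] If $M$ halts after $t$ steps, and each $\Psi_i$ has an instance in $\Sy_i$ with a state of rank $15^t$, then some member of $\Sy_1\parallel\Sy_2$ satisfies $\Halt_M$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix any two instances. Let $E^i_\ell$ be the set of pairs such that $\rho_i=n_t$ for some time $t$ of the run with $\ell_t=\ell$. We show that, with these sets substituted, each right-hand side of (\ref{eq:machine}) is contained in $E^i_\ell$.

This is clear for $\mathit{Init}^i_\ell$. Suppose that the disjunct for $e:\ell'\to\ell$ holds. Then component $j$ can reach a state of rank $n_t$, for some $t$ with $\ell_t=\ell'$, at which $\mathit{Step}^i_e$ holds. Component $i$ has not moved. Since $n_t$ is finite, $(n_t,\rho_i)\in P_e$. By $(*)$, we get $\ell_{t+1}=\ell$ and $\rho_i=n_{t+1}$.

Hence $\ext{X^i_\ell}\subseteq E^i_\ell$. If $\ext{X^1_{\ell_H}}$ is nonempty, the run therefore reaches $\ell_H$.

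(b) Fix the two given instances. We show by induction on $s\le t$, for both values of $i$, that
\[
\rho_i=n_s\le\rho_j<\infty\quad\text{implies}\quad X^i_{\ell_s}.
\]
For $s=0$ this is the disjunct $\mathit{Init}^i_{\ell_0}$. Now let $\rho_i=n_{s+1}\le\rho_j<\infty$. By Lemma~\ref{lem:descent}, component $j$ can reach a state of rank $n_s$. At the resulting pair, $\mathit{Step}^i_e$ holds for the transition $e$ taken at time $s$. Moreover $\rho_j=n_s\le\rho_i<\infty$ there, so $X^j_{\ell_s}$ holds by induction. By (\ref{eq:machine}), $X^i_{\ell_{s+1}}$ holds at the original pair.

Since $n_t\le15^t$, Lemma~\ref{lem:descent} provides a state of rank $n_t$ in each component. This pair is reachable and satisfies $X^1_{\ell_H}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:diverge}]
Both bodies diverge, so the condition on ranks in Lemma~\ref{lem:halt}(b) holds for every $t$. Hence $\Sy_1\parallel\Sy_2\models\neg\Halt_M$ if and only if $M$ does not halt.

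If both bodies are in $\muLz$, there are no parameters and $\Halt_M\in\muLz$. If they are also fixpoint-free, the only fixpoints in $\Halt_M$ come from $\Lambda_{ij}$, $EF_j$, $EF$ and (\ref{eq:machine}). All of these are least fixpoints and occur positively, so $\neg\Halt_M\in\nuLz$. \qed
\end{proof}

\subsection{Termination of Iterated Regression}

\begin{theorem}\label{th:regression}
Let $L$ be $\muLz$ or $\muL$, and suppose that $\Ver(\Sy^2,L)$ is decidable. Then every body in $L$ converges on $\Sy$. Every $L$-formula without free predicate variables can be effectively rewritten into a fixpoint-free $L$-formula that is equivalent on $\Sy$. If $\Sy$ is a basic action theory, it can be rewritten into an FO formula.
\end{theorem}
\begin{proof}
Convergence follows from Theorem~\ref{th:diverge}. The rewriting is by recursion on the nesting depth of fixpoints, and it suffices to treat each outermost subformula $\mu Z.\Psi$.

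Put $\chi_0=\false$. Given $\chi_n$, the formula $\Psi[Z/\chi_n]$ has smaller nesting depth than $\mu Z.\Psi$. Let $\chi_{n+1}$ be its rewriting. In every instance, $\chi_n$ defines $\Gamma^n(\emptyset)$. Return $\chi_n$ for the first $n$ such that
\begin{equation}\label{eq:test}
\Sy\models AG\,\forall\vec x.(\chi_n\equiv\chi_{n+1}),
\end{equation}
where $\vec x$ lists the parameters. The test is decidable because $\Ver(\Sy,L)$ is. It eventually succeeds because $\Psi$ converges.

Over an action theory, modalities are then removed from the inside out by regression. For FO $\varphi$, the formula $\dia{A}\varphi$ is equivalent to $\exists\vec y.\,\phi_A(\vec y)\wedge\varphi'$, where $\varphi'$ results from replacing each atom $F(\vec t)$ by $\phi_{F,A}(\vec t,\vec y)$. \qed
\end{proof}

This is the iteration scheme of \cite{CL08,DLPe10}, except that test (\ref{eq:test}) ranges only over the executable situations. When $\D_0$ is a set of state constraints preserved by all executable actions, the test is FO entailment from $\D_0$ and the unique name axioms.

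\section{Verification over Four Copies}\label{sec:four}

Convergence alone does not give a finite abstraction: there are infinite words on which all fixpoints converge but which are not bisimilar to a finite system \cite{BSL21,LB26}. Doubling the number of copies closes this gap and gives our main result.

\begin{theorem}\label{th:main}
Let $\Sy$ be a basic action theory, or any other system, and let $L$ be $\muLz$ or $\muL$. The following are equivalent:
\begin{enumerate}
\item $\Ver(\Sy^4,L)$ is decidable;
\item $\Sy$ is $L$-abstractable;
\item $\Ver(\Sy',L)$ is decidable for every composition $\Sy'$ of finitely many copies of $\Sy$.
\end{enumerate}
For $L=\muLz$, they are also equivalent to:
\begin{enumerate}
\setcounter{enumi}{3}
\item $\Ver(\Sy^4,\nuLz)$ is decidable.
\end{enumerate}
\end{theorem}

Theorems~\ref{th:decidable} and~\ref{th:closure} give $2\Rightarrow3$. The implications $3\Rightarrow1\Rightarrow4$ are immediate. It remains to derive condition~2. So fix a level $(m,\Theta)$ and assume one of the following:
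\begin{itemize}
\item[(i)] $L=\muL$ and $\Ver(\Sy^4,\muL)$ is decidable;
\item[(ii)] $L=\muLz$, $m=0$, and $\Ver(\Sy^4,\nuLz)$ is decidable.
\end{itemize}
We define bisimilarity of pebble graphs by a formula over $\Sy^2$ (Section~\ref{sec:bisim}). We then eliminate its fixpoints, which shows that there are finitely many classes (Section~\ref{sec:finite}). Finally, we compute an abstraction (Section~\ref{sec:compute}).

\subsection{Defining Bisimilarity}\label{sec:bisim}

For $m=0$, we use the familiar definition of bisimilarity in the two-dimensional $\mu$-calculus \cite{Otto99}. For $m>0$, we nest one fixpoint for each height. Predicate variables of arity $0$ suffice because pebbles are removed in the reverse of the order in which they were placed.

Let the variables $x_k$ range over $O_1$ and the variables $y_k$ over $O_2$. For $k=m,\ldots,0$ define
\[
\begin{array}{rl}
B_k=\nu Z_k. & \displaystyle\bigwedge_{\theta\in\Theta_k}\big(\theta^{(1)}(x_1,\ldots,x_k)\equiv\theta^{(2)}(y_1,\ldots,y_k)\big)\\[3ex]
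{}\wedge & \displaystyle\bigwedge_A\big([A^{(1)}]\dia{A^{(2)}}Z_k\ \wedge\ [A^{(2)}]\dia{A^{(1)}}Z_k\big)\\[3ex]
{}\wedge & Z_{k-1}\\[1ex]
{}\wedge & (\forall x_{k+1}\exists y_{k+1}.B_{k+1})\ \wedge\ (\forall y_{k+1}\exists x_{k+1}.B_{k+1}).
\end{array}
\]
The third line is omitted if $k=0$, and the fourth if $k=m$. Thus $B_0$ is closed, and for $k>0$ the only free predicate variable of $B_k$ is $Z_{k-1}$. Put $B_0^*=B_0$ and $B_{k+1}^*=B_{k+1}[Z_k/B_k^*]$.

\begin{lemma}\label{lem:bisim}
Let $(q,\vec d)$ and $(q',\vec e)$ be nodes of height $k$ in the pebble graphs of $T$ and $T'$. They are bisimilar if and only if $B_k^*$ holds at $(q,q')$ in $T\parallel T'$ under $\vec x/\vec d$, $\vec y/\vec e$.
\end{lemma}
\begin{proof}
Unfolding $B_k^*$ once gives the four lines above with $B_k^*$, $B_{k-1}^*$ and $B_{k+1}^*$ in place of $Z_k$, $Z_{k-1}$ and $B_{k+1}$. These are the bisimulation conditions for labels, $A$-edges, $\pop$-edges and $\push$-edges. So the formulas $B_0^*,\ldots,B_m^*$ together define a bisimulation.

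For the converse, let $E_{\vec d,\vec e}=\{(q,q')\mid(q,\vec d)\sim(q',\vec e)\}$, and let $\vec d^-$ be $\vec d$ without its last entry. We claim that for tuples of length $k$, the extension of $B_k$ contains $E_{\vec d,\vec e}$ whenever $Z_{k-1}$ is interpreted by a superset of $E_{\vec d^-,\vec e^-}$. For $k=0$ there is no such proviso.

We prove the claim by downward induction on $k$. Interpret $Z_k$ as $E_{\vec d,\vec e}$. Every pair in this set satisfies the first two lines. It satisfies the third because the $\pop$-successors of bisimilar nodes are bisimilar. It satisfies the fourth because their $\push$-successors can be matched and the claim holds for $k+1$. So $E_{\vec d,\vec e}$ is contained in the greatest fixpoint.

By the claim and upward induction on $k$, the extension of $B_k^*$ contains $E_{\vec d,\vec e}$. \qed
\end{proof}

\subsection{Finiteness of the Quotient}\label{sec:finite}

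A node $(q,\vec d)$ of height $k$ \emph{satisfies} a formula $\chi(x_1,\ldots,x_k)$ if $\chi$ holds at $q$ under $\vec x/\vec d$.

\begin{lemma}\label{lem:finite}
Assume (i) or (ii). The nodes of all graphs $K_{m,\Theta}(T)$, $T\in\Sy$, fall into finitely many bisimilarity classes. Each class is defined, among the nodes of its height, by a fixpoint-free $L$-formula.
\end{lemma}
\begin{proof}
Each $B_k^*$ is equivalent on $\Sy^2$ to a fixpoint-free $L$-formula. In case (i), this is Theorem~\ref{th:regression} applied to the system $\Sy^2$. In case (ii), $\neg B_0$ is the least fixpoint of a fixpoint-free body in $\muLz$. By Theorem~\ref{th:diverge}, that body converges on $\Sy^2$, so $\neg B_0$ is equivalent to one of its finite unfoldings.

Fix $k$. By Lemmas~\ref{lem:product}(b) and~\ref{lem:bisim}, there are fixpoint-free $L$-formulas $\alpha_1,\beta_1,\ldots,\alpha_r,\beta_r$ such that, for all nodes $u',u$ of height $k$,
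\[
u'\sim u\quad\text{iff}\quad\text{for some $l$, $u'$ satisfies $\alpha_l$ and $u$ satisfies $\beta_l$.}
\]
Suppose that $u$ and $u'$ satisfy the same formulas $\alpha_l$. Since $u\sim u$, there is an $l$ such that $u$ satisfies both $\alpha_l$ and $\beta_l$. Then $u'$ satisfies $\alpha_l$, and so $u'\sim u$. Hence there are at most $2^r$ classes of height $k$, and each is defined by a Boolean combination of the $\alpha_l$. \qed
\end{proof}

\subsection{Computing the Abstraction}\label{sec:compute}

\begin{lemma}\label{lem:compute}
Assume (i) or (ii). A finite $(m,\Theta)$-abstraction of $\Sy$ can be computed from $(m,\Theta)$.
\end{lemma}
\begin{proof}
The edge labels \emph{available} at height $k$ are the action types, $\push$ if $k<m$, and $\pop$ if $k>0$. A \emph{candidate} consists of a finite graph $G$ and a formula $\chi_g$ for each of its nodes $g$. The graph is labelled like a pebble graph, and its edges have available labels and change heights accordingly. If $g$ has height $k$, then $\chi_g$ is a fixpoint-free $L$-formula whose free variables are among $x_1,\ldots,x_k$.

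Let $\lambda_g$ be the conjunction of formulas from $\Theta_k$ and their negations that describes the label of $g$. At height $k$, read $\dia{\push}\chi$ as $\exists x_{k+1}.\chi$, read $\dia{\pop}\chi$ as $\chi$, and read $[e]$ as $\neg\dia{e}\neg$. Call the candidate \emph{correct} if $\Sy$ entails the disjunction of the $\chi_g$ of height $0$ and, for every node $g$,
\[
\Sy\models AG\,\forall\vec x.\Big(\chi_g\supset\lambda_g\wedge\bigwedge_e\Big(\bigwedge_{g\to_e h}\dia{e}\chi_h\ \wedge\ [e]\bigvee_{g\to_e h}\chi_h\Big)\Big),
\]
where $e$ ranges over the available labels.

Correctness is decidable, since verification over $\Sy$ reduces to verification over $\Sy^4$. Note that in case (ii) all these formulas are in $\nuLz$. A correct candidate exists: take the quotient by bisimilarity, with the formulas given by Lemma~\ref{lem:finite}. So enumerating candidates eventually finds a correct one.

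For any correct candidate, relate each $g$ to the pebble graph nodes of the same height that satisfy $\chi_g$. The displayed condition says that this is a bisimulation. Declare a node $g$ of height $0$ initial if $\Sy\not\models\neg\chi_g$, which is decidable. Each such $g$ is bisimilar to the initial node of some pebble graph. Conversely, each initial node of a pebble graph satisfies some $\chi_g$ of height $0$, and that $g$ is initial. \qed
\end{proof}

This completes the proof of Theorem~\ref{th:main}. It has two direct consequences.

\begin{corollary}
Let $L$ be $\muLz$ or $\muL$. Among the classes of basic action theories that are closed under composition and whose members all have decidable $L$-verification, there is a largest one. It is the class of $L$-abstractable theories.
\end{corollary}
\begin{proof}
This class has both properties by Theorems~\ref{th:decidable} and~\ref{th:closure}. If $\D$ belongs to any class with both properties, then so does $\D^4$, and Theorem~\ref{th:main} applies. \qed
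\end{proof}

\begin{corollary}\label{cor:lts}
Let $T$ be a rooted labelled transition system with finitely many actions and propositions. If $T$ is bisimilar to a finite system, then modal $\mu$-calculus model checking is decidable on every finite asynchronous power of $T$. Otherwise it is undecidable on the fourth power, even for formulas with only greatest fixpoints.
\end{corollary}
\begin{proof}
View the reachable part of $T$ as a TS with one object and $0$-ary fluents. Over its powers, every FO sentence is effectively a Boolean combination of propositions. So $\{T\}$ is $\muLz$-abstractable exactly when $T$ is bisimilar to a finite system. Now apply Theorem~\ref{th:main}. \qed
\end{proof}

Condition~4 of Theorem~\ref{th:main} cannot be weakened to the decidability of FO invariants $AG\,\varphi$. By Lemma~\ref{lem:product}(b), a composition can reach a state satisfying $\neg\varphi$ exactly when, for some $l$, its components can reach $\alpha_l$ and $\beta_l$. So invariants are decidable for every composition of copies of $\D_{\mathit{del}}$, a theory that is not even $\muLz$-abstractable (Section~\ref{sec:bounded}).

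\section{Computational Complexity}\label{sec:complexity}

Theorem~\ref{th:regression} has a quantitative form. A fast verification algorithm for two copies, whatever its method, bounds the number of rounds that fixpoint iteration needs. Recall that a function is \emph{elementary} in growth if it is bounded by a tower of exponentials of fixed height.

\begin{theorem}
Let $L$ be $\muLz$ or $\muL$. If $\Ver(\Sy^2,L)$ is decidable in elementary time, then every body $\Psi\in L$ converges on $\Sy$ in a number of steps that is elementary in the length of $\Psi$.
\end{theorem}
\begin{proof}
Consider the following Turing machine $U$. Its input is a pair $(e,\Psi)$, where $e$ is the code of a Turing machine. It builds a two-counter machine $M_{e,\Psi}$ that simulates $e$ on the input $(e,\Psi)$. It then builds the formula $\Halt_{M_{e,\Psi}}$ with $\Psi_1=\Psi_2=\Psi$, and runs the verifier on its negation. It halts if $\Sy^2$ entails the negation, and loops otherwise. Both constructions take elementary time, and the standard simulation by two counters \cite{Minsky67} has elementary overhead.

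Let $u$ be the code of $U$, and let $M=M_{u,\Psi}$. Then $M$ halts if and only if $\Sy^2\models\neg\Halt_M$. If this entailment failed, $M$ would halt by Lemma~\ref{lem:halt}(a), which is a contradiction. So the entailment holds, and $M$ halts after a number $t$ of steps that is elementary in $|\Psi|$. By Lemma~\ref{lem:halt}(b), no instance of $\Psi$ has a state of rank $15^t$. Hence $\Psi$ converges in $15^t$ steps. \qed
\end{proof}

\section{Necessity of Boundedness}\label{sec:bounded}

We say that $\D$ has \emph{bounded deletions} if, for some $c$, every executable action in an executable situation removes at most $c$ tuples from each fluent. This holds for STRIPS-like actions, and more generally whenever an action changes only facts about its arguments and the constants.

We say that $\D$ is \emph{recoverable} if $\D\models AG\,EF\,\mathit{Bounded}_b$ for some $b$. Examples are a warehouse that can always be emptied, a process whose open cases can always be closed and discarded, and an agent that can forget any fact.

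\begin{theorem}\label{th:necessary}
Let $\D$ be a recoverable basic action theory with bounded deletions. If $\D$ is bounded, then $\muL$ verification is decidable for every composition of finitely many copies of $\D$. If $\D$ is not bounded, then $\Ver(\D^2,\nuLz)$ is undecidable.
\end{theorem}
\begin{proof}
The first claim follows from Theorems~\ref{th:decidable}, \ref{th:closure} and~\ref{th:bounded}.

For the second, suppose that $\Ver(\D^2,\nuLz)$ is decidable. By Theorem~\ref{th:diverge}, the fixpoint-free body $\mathit{Bounded}_b\vee\dia{-}Z$ converges on $\D$, say in $n$ steps. By recoverability, its least fixpoint contains every executable situation. So from every executable situation, one that satisfies $\mathit{Bounded}_b$ can be reached by at most $n$ actions. These remove at most $cn$ tuples from each fluent. Hence $\D$ is bounded by $b+cn$. \qed
\end{proof}

For these theories, boundedness is thus the exact boundary of decidability over two copies, in every logic between $\nuLz$ and $\muL$. This includes $\muL_p$.

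Example~\ref{ex:camera} shows that no part of the statement can be dropped. The unbounded but abstractable theory $\D_{\mathit{keep}}$ lacks only recoverability, and $\D_{\mathit{wipe}}$ lacks only bounded deletions. The theory $\D_{\mathit{del}}$ has both properties, so $\Ver(\D_{\mathit{del}}^2,\nuLz)$ is undecidable and $\D_{\mathit{del}}$ is not $\muLz$-abstractable. Moreover, the body used in the proof diverges on it, although $\Ver(\D_{\mathit{del}},\muL)$ is decidable. Hence two copies cannot be replaced by one in Theorem~\ref{th:regression} or in Theorem~\ref{th:necessary}.

\section{Related Work}\label{sec:related}

Decidable verification in the situation calculus is known for propositional fluents \cite{Ter99}, for bounded theories \cite{DLP12,DLP16,CDMP18}, and for Golog programs with restricted effects over decidable FO fragments \cite{CLLZ14,ZC16}. State-boundedness plays the same role for data-aware processes \cite{BCDDM13,BLP14}. Recency bounds \cite{AAAMR16} allow unbounded databases, by an encoding into nested words. The undecidability results in this literature show that relaxing a restriction admits \emph{some} undecidable theory. Ours apply to \emph{every} theory that fails the stated condition. The positive direction of our characterization, in Sections~\ref{sec:abs} and~\ref{sec:obtaining}, follows established lines. The new part is the converse.

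Henzinger, Majumdar and Raskin \cite{HMR05} classify infinite-state systems by their finite quotients. They show in particular that finite bisimilarity quotients make symbolic $\mu$-calculus model checking terminate. Corollary~\ref{cor:lts} shows that, on fourth powers, no algorithm of any kind can do without such a quotient.

It is well known that products can destroy decidability. Rabinovich \cite{Rab07} and W\"ohrle and Thomas \cite{WT07} prove composition theorems for logics with plain reachability. They show that these fail for stronger logics, using particular components such as grids and pushdown graphs. Gabelaia et al.\ \cite{GKWZ05} prove that satisfiability is undecidable for products of transitive modal logics with frames of unbounded depth. There the valuation of the propositions is free to encode a computation. In our setting the components are arbitrary and their labelling is fixed.

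The closest ideas come from the theory of inductive definitions. Lemma~\ref{lem:lines} is a relative of Moschovakis's stage comparison theorem \cite{Mos74}. McColm \cite{McC90} studied classes of finite structures with unbounded inductions, on which least fixpoint logic interprets initial segments of arithmetic; see also \cite{BK17}. Kolaitis and Vardi \cite{KV92} showed that all inductions on a class of finite structures are bounded exactly when finite-variable infinitary logic collapses to FO on it. Those arguments quantify over, copy and rearrange the elements whose stages they compare. A temporal formula cannot do this with situations: it holds one per component and can only move it forward. Lemma~\ref{lem:descent} and the backward simulation overcome this restriction.

Defining bisimilarity by a fixpoint over pairs of states is standard in the higher-dimensional $\mu$-calculus \cite{Otto99}. Bruse, S\"alzer and Lange \cite{BSL21} separated finite convergence from finiteness of the bisimulation quotient. Lehr and Bruse \cite{LB26} showed that the infinite words with finite convergence are exactly the almost-periodic ones. Theorems~\ref{th:regression} and~\ref{th:main} connect these two finiteness properties to decidability over two and over four copies.

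\section{Conclusion}\label{sec:conclusion}

We have shown that an action theory keeps $\mu$-calculus verification decidable under composition exactly when it has computable finite abstractions, and that four copies suffice to tell. Decidability over two copies already makes iterated regression terminate, when convergence is tested on the executable situations. For recoverable theories with bounded deletions, it forces boundedness. A search for new decidable classes must therefore find new finite abstractions, give up closure under composition, or use a logic that does not contain the safety fragment.

Some questions remain open. The least number of copies for which Theorem~\ref{th:main} holds is two, three or four, and we do not know which. For $\muL_p$, our results show that $\muLz$-abstractability is necessary for decidability under composition and that $\muL$-abstractability is sufficient. We have not given an exact condition for that logic outside the setting of Theorem~\ref{th:necessary}. Finally, it would be interesting to know whether linear-time logics admit a comparable characterization, with another notion of abstraction in place of finite bisimilarity quotients.

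\end{document}
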